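# Locating Errors in MDS-Coded Storage by Counting Roots

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of a theorem of Dikaliotis, Dimakis and Ho. An object of $\mathcal M$ bits is stored with a linear $(n,k)$ MDS code over $\mathbb F_q$, with $n-k$ rows per node. An adversary alters at most $\lfloor (n-k)/2\rfloor$ nodes, after which the nodes draw a common random seed and hash what they store. If $\log q=O(\log\mathcal M)$, a condition that the original scheme also needs, then a seed of $\lceil 2\log\mathcal M\rceil$ bits and $O(n(n-k)\log\mathcal M)$ bits of hashes let a verifier identify all the altered nodes, with probability of failure below $1/\mathcal M$. The original proof imports a small-bias generator and chooses $q$ larger than $\mathcal M$. Ours uses the classical polynomial fingerprint and keeps the field that the code comes with. It needs only the fact that a nonzero polynomial has no more roots than its degree.

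## I. INTRODUCTION

We consider the task of finding the corrupted nodes of a storage system protected by an $(n,k)$ maximum distance separable (MDS) code. The task matters most when lost nodes are rebuilt from surviving ones [2], since an unnoticed error then spreads with every repair. A verifier that downloads everything can locate $t_1=\lfloor (n-k)/2\rfloor$ erroneous nodes, but the download is larger than the stored object.

Dikaliotis, Dimakis and Ho [1] showed that logarithmically many bits are enough. In their scheme every node multiplies its rows by a common vector $r$, and the verifier decodes the products. They first analyze a uniform $r$ according to the rank of the errors. To shorten the seed, they then take $r$ from a small-bias generator [3, Proposition 4.1], whose extension from primes to prime powers they assert in a footnote. They convert its bias into a probability of missing an error, and finally choose the field of the code large enough to make that probability small.

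*Our contribution:* We show that the generator, the notion of bias and the large code alphabet can all be dropped. They are needed only if $r$ must have its entries in the field of the code. The verifier can decode just as well in an extension field, and there one can take $r=(1,a,\dots,a^{N-1})^T$ for a single random element $a$. An error is then missed only if $a$ is one of its roots.

Both theorems below refer to the model of [1], recalled in Section II: the errors are fixed before the randomness is drawn, and each node hashes the data that it holds. We keep the numbering of [1].

*Theorem 1:* Let $\mathcal M$ bits be stored with an $N$-extended $(n,k)$ MDS code over any finite field $\mathbb F_q$, and let $m=\lceil\log_q(t_1\mathcal M)\rceil$. With $O(\mathcal M)$ bits of common randomness, a verifier that receives $n(n-k)m$ symbols of $\mathbb F_q$ can identify any set of at most $t_1$ erroneous nodes, with probability of failure

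$$\mathbb P[F]\le \frac1{\mathcal M}.$$

For the choice $q=t_1\mathcal M$ made in [1], the communication is exactly $n(n-k)(\log\mathcal M+\log t_1)$ bits, as stated there. For other fields each hash is rounded up to a whole number of symbols. The main theorem makes the randomness logarithmic as well.

*Theorem 2:* Let $\mathcal M$ bits be stored with an $N$-extended $(n,k)$ MDS code over any finite field $\mathbb F_q$. With $\lceil 2\log\mathcal M\rceil$ bits of common randomness, a verifier that receives at most

$$n(n-k)\big(\lceil 2\log\mathcal M\rceil+\lceil\log q\rceil\big)$$

bits can identify any set of at most $t_1$ erroneous nodes, with probability of failure

$$\mathbb P[F]< \frac1{2\mathcal M}.$$

In particular, if $\log q=O(\log\mathcal M)$, the communication is $O(n(n-k)\log\mathcal M)$ bits.

The last condition loses nothing against [1]. The scheme there sends $n(n-k)\log q$ bits, so its bound requires the same condition. Its proof sets $q=2(n-k)t_1\mathcal M$, which is at most $\mathcal M^3$. Theorem 2 covers that choice and every smaller field, including $\mathbb F_2$. As in [1], the verifier may draw the seed itself and send it to the nodes, at a cost of $O(n\log\mathcal M)$ further bits.

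The ingredients of our proof are not new. Evaluation at a random point is the textbook test for equality of two strings [4]. Schwarz and Miller [5] checked coded storage with algebraic signatures of this form, using the fact that they commute with parity computation. Hendricks, Ganger and Reiter [6] analyzed such fingerprints, with values in an extension field, for linear erasure codes. The closest protocol is HAIL [7], in which the servers' polynomial hashes form a codeword that the client decodes. These three systems address other threat models and also use cryptographic tools. Husain *et al.* [8] decode hashes to locate cheating servers without cryptography, but their verifier keeps values computed from the original data. Powers of one random element also appear in batch verification of secret sharing [9].

What we add is only the observation that this fingerprint alone gives the main theorem of [1], without changing the field of the code. Our claim of simplicity is made against the proof in [1], the only published proof of that theorem that we know. We claim no technique beyond those of [4]–[9].

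## II. MODEL

Logarithms are to base 2. We assume $t_1=\lfloor (n-k)/2\rfloor\ge1$, since otherwise there is nothing to locate. The object is a matrix $X\in\mathbb F_q^{k(n-k)\times N}$, so its size in bits is

$$\mathcal M=k(n-k)N\log q\ \ge\ 2t_1N. \tag{1}$$

The code is given by matrices $G_1,\dots,G_n\in\mathbb F_q^{(n-k)\times k(n-k)}$. It is MDS if any $k$ of them, stacked, form an invertible matrix. In the $N$-extended code, node $i$ should hold $G_iX$. What it actually holds is

$$Y_i=G_iX+E_i,$$

and the set of erroneous nodes is $W=\{i:E_i\ne0\}$.

The adversary knows the data and the scheme and has unlimited computing power. It chooses any errors with $|W|\le t_1$. The common randomness is drawn afterwards and need not be secret. Each node then sends a hash of $Y_i$ to the verifier, who knows the code but not $X$. The failure event $F$ is that the verifier does not output exactly $W$.

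## III. POLYNOMIAL HASHES

### A. Illustrating example

Take the $(4,2)$ MDS code over $\mathbb F_2$ whose nodes hold

$$(x_1,\ x_2),\qquad (x_3,\ x_4),\qquad (x_1+x_3,\ x_2+x_4),\qquad (x_2+x_3,\ x_1+x_2+x_4),$$

where each $x_j$ is a row of $N$ bits. Read each row as the coefficient list of a polynomial in $z$, and let every node report the values of its two polynomials at a common point $a$. The eight values obey the same linear relations as the eight rows, so the verifier can single out one node that breaks them.

Suppose that $(0,1,1,0,\dots,0)$ has been added to a row of the first node. The reported value is then off by $a+a^2$. This vanishes at both points of $\mathbb F_2$, but at no other point of any extension field. For an object of $2^{40}$ bits we draw $a$ from the field with $2^{80}$ elements. The verifier receives 640 bits, and any error in one node is missed at fewer than $N=2^{38}$ of the $2^{80}$ points.

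### B. General case

Let $K$ be a finite field containing $\mathbb F_q$, and let $r\in K^N$ be a column vector known to all the nodes. Node $i$ sends the $n-k$ elements of

$$H_i=Y_ir=G_i(Xr)+E_ir .$$

The verifier finds a vector $u\in K^{k(n-k)}$ such that $G_iu\neq H_i$ for at most $t_1$ indices $i$, and outputs those indices. This is the verifier of [1], run over $K$.

The vector $Xr$ is a valid choice of $u$, and it is the only one. Indeed, any valid $u$ satisfies $G_iu=H_i=G_i(Xr)$ for at least $n-2t_1\ge k$ indices outside $W$. Any $k$ of these $G_i$ form a matrix that is invertible over $\mathbb F_q$, hence over $K$, so $u=Xr$. Therefore, for every $r$,

$$\text{the verifier outputs }\ \{i\in W: E_ir\ne0\}. \tag{2}$$

Each theorem now follows from a choice of $K$ and $r$. The two proofs are independent of each other.

*Proof of Theorem 1:* Let $K=\mathbb F_{q^m}$, with basis $b_1,\dots,b_m$ over $\mathbb F_q$. The nodes thus send $n(n-k)m$ symbols of $\mathbb F_q$. Draw $L=\lceil N/m\rceil$ independent uniform elements $c_1,\dots,c_L\in K$, which amounts to $Lm\log q\le N\log q+\log(t_1\mathcal M)=O(\mathcal M)$ random bits. Let $r$ consist of the first $N$ entries of

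$$(c_1b_1,\dots,c_1b_m,\ \dots,\ c_Lb_1,\dots,c_Lb_m)^T .$$

For $i\in W$, take a nonzero row $e$ of $E_i$. Since the $b_j$ are linearly independent over $\mathbb F_q$, the product $er$ is a nonzero linear form in $c_1,\dots,c_L$, so it vanishes with probability $q^{-m}$. By (2), $\mathbb P[F]\le t_1q^{-m}\le1/\mathcal M$. ∎

*Proof of Theorem 2:* Let $s=\lceil2\log\mathcal M\rceil$, and let $K$ be the smallest field that contains $\mathbb F_q$ and has at least $2^s$ elements. Then $|K|<q2^s$, so each of the $n(n-k)$ transmitted elements fits in $s+\lceil\log q\rceil$ bits. Use the $s$ random bits to select $a$ uniformly from a fixed set of $2^s$ elements of $K$, and put

$$r=(1,a,a^2,\dots,a^{N-1})^T.$$

For $i\in W$, take a nonzero row $(e_0,\dots,e_{N-1})$ of $E_i$. By (2), node $i$ is missed only if $a$ is a root of the nonzero polynomial $e_0+e_1z+\dots+e_{N-1}z^{N-1}$, which has fewer than $N$ roots. Hence fewer than $t_1N$ seeds cause a failure, and by (1),

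$$\mathbb P[F]<\frac{t_1N}{2^s}\le\frac{\mathcal M/2}{\mathcal M^2}=\frac1{2\mathcal M}. \qquad ∎$$

In the scheme of Theorem 2 the vector $r$ is never stored, since Horner's rule hashes a row in one pass with $N-1$ multiplications in $K$. As in [1], we make no claim about the running time of the verifier.

Finally, for the large field chosen in [1], our hash may occupy two symbols of $\mathbb F_q$ per row where theirs occupies one. The theorem does not depend on this constant, but it can be recovered whenever $q\ge2t_1\mathcal M$. Spend $\log|K|$ more random bits on a uniform $\mathbb F_q$-linear map $\lambda:K\to\mathbb F_q$, and apply (2) over $\mathbb F_q$ with $r=(\lambda(1),\lambda(a),\dots,\lambda(a^{N-1}))^T$. This replaces each hash by its image under $\lambda$. A nonzero element is sent to zero with probability $1/q$, so $\mathbb P[F]<1/(2\mathcal M)+t_1/q\le1/\mathcal M$. This vector is the $q$-ary form of the powering small-bias generator of Alon, Goldreich, Håstad and Peralta [10]. The proof above shows that the theorem needs only the first of that generator's two steps.
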